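# A Short Consistency Proof for Distributed Linear Estimation in Robot Networks: Technical Report

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Networked sensors can estimate a static parameter from noisy linear measurements by averaging their information vectors and matrices. Atanasov, Le Ny, and Pappas showed that, under independent Gaussian noise, this estimator is mean-square consistent if the network is connected and the joint observation matrix has full column rank. This paper derives their theorem from two scalar inequalities, one obtained by convexity and the other by following a path in the graph. The proof does not solve the filter equations and uses no convergence theorem. It gives an explicit $O(1/k)$ error bound and also covers non-Gaussian noise of finite variance and strongly connected directed networks. As an application, we repair the same authors' result on asymptotically unbiased gradient estimation. The repair assumes distinct sensor positions in dimension at least two and a stable, properly initialized consensus filter. In dimension one that result can fail.*

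## 1 Introduction

A robot team that climbs the gradient of a signal field needs to know its own shape, since the shape determines how the individual readings should be combined. Without global localization, the shape must be recovered from noisy relative measurements, of which each robot sees only a few. Atanasov, Le Ny, and Pappas [1] solve this problem with a linear Gaussian version of the estimator of Rahnama Rad and Tahbaz-Salehi [2]. Their distributed model-free source-seeking method rests on the theorem that this estimator is mean-square consistent [1, Thm. 3].

In this paper, we give a simpler proof of that theorem. The original proof [1, Appendix B], which reappears in Atanasov et al. [3], solves the filter equations in closed form and computes the covariance of the accumulated noise. It then finds the limit of the normalized information matrices from the convergence theorem for Markov chains and Cesàro averaging, and ends with a bias-variance expansion. We show that it is enough to track two numbers: the largest second moment of an information residual and the smallest eigenvalue of an information matrix.

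Several related estimators have been analyzed. Xiao et al. [4] prove mean-square convergence for a closely related least-squares diffusion scheme. Nedić et al. [5] treat Gaussian learning on time-varying directed graphs through the geometric convergence of products of stochastic matrices. The work closest to ours in method is that of Battistelli and Chisci [6], who prove bounded error for a dynamic state, and of Xie et al. [7], who obtain almost sure error bounds for random regressors and symmetric weights. Both bound the information matrices from below using a positive power of the weight matrix. Both control the error through matrix inequalities associated with covariance intersection [8], and [7] also uses martingale estimates. For the theorem of [1], convexity of the squared Euclidean norm can replace these tools. Our eigenvalue bound borrows a classical device from consensus theory, found for example in Blondel et al. [9]: subtract the current minimum and propagate what remains along paths.

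**Contributions**: We give a *short, self-contained proof* of [1, Thm. 3] under its connectivity and rank assumptions, with a finite-time bound (Thm. 1). The proof extends to deterministic switching networks that are connected over bounded time windows, provided the self-weights and all nonzero weights are bounded away from zero (Thm. 2). Separately, we close an integrability gap in the gradient estimation result [1, Thm. 4], for distinct positions in dimension at least two and a stable, properly initialized filter (Thm. 3). This last part is a repair, not a simplification, and Thm. 1 does not depend on it. The stochastic approximation and mutual information results of [1] are not considered.

Sec. 2 describes the estimator. Sec. 3 contains the complete consistency proof and its extension. Sec. 4 presents the application to gradient estimation, whose proof is given in the appendices.

## 2 Problem Formulation

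Consider $n$ sensors and a fixed unknown parameter $\theta^*\in\mathbb R^{d_\theta}$. At time $k=0,1,\ldots$, sensor $i$ measures
$$
s_i(k)=H_i\theta^*+\epsilon_i(k).
$$
The noise vectors are independent across sensors and times, with mean zero and covariance $E_i\succ0$. They are Gaussian in [1], but we need this only in Sec. 4. Let $M_i:=H_i^TE_i^{-1}H_i$. Starting from a deterministic vector $\omega_{i,0}$ and a deterministic matrix $\Omega_{i,0}\succeq0$, sensor $i$ computes
$$
\begin{aligned}
\omega_{i,k+1}&=\sum_j a_{ij}\,\omega_{j,k}+H_i^TE_i^{-1}s_i(k),\\
\Omega_{i,k+1}&=\sum_j a_{ij}\,\Omega_{j,k}+M_i,\\
\hat\theta_i(k)&:=\Omega_{i,k}^{-1}\omega_{i,k}.
\end{aligned}\tag{1}
$$
We make the following assumptions.

- **(A1)** The matrix $A=[a_{ij}]$ is nonnegative, its rows sum to one, and the graph with an arc $j\to i$ whenever $a_{ij}>0$ is strongly connected.
- **(A2)** The matrix $[H_1^T\ \cdots\ H_n^T]^T$ has rank $d_\theta$.

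Assumption (A1) includes the setting of [1], in which each sensor puts positive weights on itself and on its neighbors in a connected undirected graph. Assumption (A2) is the rank condition of [1].

**Problem 2.1 (Mean-square Consistency).** Under (A1) and (A2), show that $\mathbb E\|\hat\theta_i(k)-\theta^*\|^2\to0$ for every sensor $i$.

## 3 Convergence Analysis

### 3.1 Fixed Networks

Let $a\in(0,1]$ be the smallest positive weight, and let
$$
\sigma^2:=\max_i\operatorname{tr}M_i,\qquad \mu:=\lambda_{\min}\Bigl(\frac1n\sum_jM_j\Bigr).
$$
Assumption (A2) gives $\mu>0$, because $\sum_jv^TM_jv=0$ forces $H_jv=0$ for all $j$. Define the residual $e_{i,k}:=\omega_{i,k}-\Omega_{i,k}\theta^*$. The two numbers that we track are
$$
V_k:=\max_i\mathbb E\|e_{i,k}\|^2,\qquad \lambda_k:=\min_i\lambda_{\min}(\Omega_{i,k}).
$$

**Theorem 1.** *Under (A1) and (A2), for every sensor $i$ and every $k\ge n$, the matrix $\Omega_{i,k}$ is invertible and*
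$$
\mathbb E\|\hat\theta_i(k)-\theta^*\|^2\le\frac{V_0+k\sigma^2}{\bigl(a^{n-1}\mu\lfloor k/n\rfloor\bigr)^2}.\tag{2}
$$
*In particular, every estimate converges to $\theta^*$ in mean square.*

*Proof.* By (1),
$$
e_{i,k+1}=\sum_ja_{ij}e_{j,k}+H_i^TE_i^{-1}\epsilon_i(k).\tag{3}
$$
The last term has mean zero and covariance $M_i$, and it is independent of the sum. Convexity of $\|\cdot\|^2$ therefore gives
$$
V_{k+1}\le V_k+\sigma^2.\tag{4}
$$

Next, fix $k$ and let $X_{i,t}:=\Omega_{i,k+t}-\lambda_kI$. Since the weights sum to one,
$$
X_{i,t+1}=\sum_ja_{ij}X_{j,t}+M_i,\qquad X_{i,0}\succeq0.
$$
By induction all terms are positive semidefinite, so dropping any of them gives a lower bound. Given $i$ and $j$, keep only the terms along a path from $j$ to $i$ of length $\ell\le n-1$:
$$
X_{i,n}\succeq a^{\ell}X_{j,n-\ell}\succeq a^{n-1}M_j.
$$
Averaging over $j$ yields $X_{i,n}\succeq a^{n-1}\mu I$ for all $i$, that is,
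$$
\lambda_{k+n}\ge\lambda_k+a^{n-1}\mu.\tag{5}
$$

Every $\lambda_k$ is nonnegative, so (5) gives $\lambda_k\ge a^{n-1}\mu\lfloor k/n\rfloor$, while (4) gives $V_k\le V_0+k\sigma^2$. For $k\ge n$, the error $\hat\theta_i(k)-\theta^*=\Omega_{i,k}^{-1}e_{i,k}$ has second moment at most $V_k/\lambda_k^2$, which proves (2). ∎

This solves Problem 2.1 and proves [1, Thm. 3] in full. The constant in (2) is conservative because only one path is kept for each pair of sensors. The longer argument in [1] also identifies the limit of $\Omega_{i,k}/k$, which the theorem does not assert or require.

### 3.2 Switching Networks

The authors of [1] suggest that the estimator should also work when the graph changes over time. Since the proof above uses no stationary distribution, only the choice of path needs to be modified. We use the growing-set argument from consensus theory [9].

**Theorem 2.** *Assume (A2), and let (1) use a deterministic row-stochastic matrix $A(k)$ at time $k$. Suppose that all diagonal entries and all nonzero entries of these matrices are at least $a>0$. Suppose also that the union of their graphs over any $B$ consecutive times is strongly connected. Then, with $K:=(n-1)B+1$, for all $i$ and $k\ge K$,*
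$$
\mathbb E\|\hat\theta_i(k)-\theta^*\|^2\le\frac{V_0+k\sigma^2}{\bigl(a^{K-1}\mu\lfloor k/K\rfloor\bigr)^2}.
$$

*Proof.* Inequality (4) and the relation $X_{i,t}\succeq0$ hold as before. Fix $k$ and $j$, and let $S_t:=\{i: X_{i,t}\succeq a^{t-1}M_j\}$ for $t\ge1$. Then $j\in S_1$. If $l\in S_t$ and $a_{il}(k+t)>0$, then $i\in S_{t+1}$. In particular, $S_t\subseteq S_{t+1}$.

If $S_t$ omits a sensor, some arc leaves it at one of the times $k+t,\ldots,k+t+B-1$, so $S_{t+B}$ is strictly larger. Hence $S_K$ contains every sensor. Averaging over $j$ gives $\lambda_{k+K}\ge\lambda_k+a^{K-1}\mu$, and we conclude as in Thm. 1. ∎

## 4 Applications

In [1], consistency is used to show that a stationary team can agree on an asymptotically unbiased finite-difference (FD) estimate of a signal gradient. We recall the algorithm and then give conditions under which this conclusion holds.

### 4.1 Distributed Gradient Estimation

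Let $n\ge2$ sensors have positions $x_1^*=0,x_2^*,\ldots,x_n^*\in\mathbb R^d$ in the frame of sensor 1. We identify configurations having $x_1=0$ with vectors in $\mathbb R^{d_\theta}$, where $d_\theta=(n-1)d$. The sensors communicate over a connected undirected graph with neighbor sets $\mathsf N_i$ and Laplacian $L$.

At each time, sensor $i$ measures $x_j^*-x_i^*+\epsilon_{ij}(k)$ for $j\in\mathsf N_i$. The noise vectors $\epsilon_{ij}(k)\sim\mathcal N(0,E_{ij})$ are independent and $E_{ij}\succ0$. Assumption (A2) holds, because a configuration with $x_1=0$ and zero differences along all edges is zero. Let $\hat x^i(k)$ be the estimate of $x^*$ that sensor $i$ obtains from (1).

Sensor $i$ also takes integrable scalar signal readings $z_i(k)$ with mean $h_i$. The readings are independent of the relative measurements.

For a configuration $x$ of distinct points with centroid $m$, and a shape parameter $\delta>0$, the FD weights are $W(x):=R(x)^T\Phi(x)^{-1}$, where
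$$
\Phi_{jl}(x):=e^{-\delta^2\|x_j-x_l\|^2},\qquad
\mathbf{row}_j(R(x)):=2\delta^2e^{-\delta^2\|x_j-m\|^2}(x_j-m)^T.
$$
Let $w_i(x)$ be the $i$th column of $W(x)$. The team wants to compute $\sum_jw_j(x^*)h_j$. This is the signal gradient at the centroid plus the FD error, written $g(m^*,y)+b$ in [1]. Sensor $i$ forms the input
$$
\hat g_i(k):=w_i(\hat x^i(k))\,\frac1{k+1}\sum_{\tau=0}^kz_i(\tau)
$$
and, from some time $k_0$ on, runs the consensus filter of Spanos et al. [10]:
$$
r_{i,k}=q_{i,k}+\hat g_i(k),\qquad q_{i,k+1}=q_{i,k}+\beta\sum_{j\in\mathsf N_i}(r_{j,k}-r_{i,k}).\tag{6}
$$

### 4.2 Bias Analysis

The assertion of [1, Thm. 4] is that $n\,\mathbb E r_{i,k}\to\sum_jw_j(x^*)h_j$. Its proof uses a uniform bound on $\Phi(\hat x^i(k))^{-1}$. No finite bound exists: $\Phi$ becomes singular when two points merge, and a nondegenerate Gaussian estimate comes arbitrarily close to such a configuration with positive probability.

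The assertion can in fact fail. For $d=1$, $n=2$, and $x=(0,s)$,
$$
-w_1(x)=w_2(x)=\frac{\delta^2s\,e^{-\delta^2s^2/4}}{1-e^{-\delta^2s^2}}\sim\frac1s\qquad(s\to0).
$$
Let $k>k_0$ and condition on all measurements except the relative measurement of sensor 1 at time $k-1$. Then $q_{1,k}$ is fixed, while $\hat x^1(k)$ is a nondegenerate Gaussian variable. If $h_1\ne0$, the average reading is nonzero with positive probability, and so $\mathbb E|r_{1,k}|=\infty$.

In higher dimensions the singularities are integrable, as a consequence of the following bound (Appendix A).

**Lemma 1.** *For distinct points $x_1,\ldots,x_n\in\mathbb R^d$, the matrix $\Phi(x)$ is positive definite and*
$$
\|w_i(x)\|\le C\prod_{j\ne i}\bigl(1+\|x_j-x_i\|^{-1}\bigr),
$$
*where $C$ depends only on $n$, $d$, and $\delta$.*

Combining the lemma with the rate in Thm. 1 gives the corrected statement (Appendix B). It also spells out conditions on the filter that are not stated in [1].

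**Theorem 3.** *In the setting of Sec. 4.1, assume (A1) and the following:*

1. *The positions $x_i^*$ are distinct and $d\ge2$.*
2. *The step-size satisfies $0<\beta<2/\lambda_{\max}(L)$, and the initial states $q_{i,k_0}$ are deterministic with sum zero.*
3. *Either $k_0\ge n$, or the inputs $\hat g_i(k)$ with $k_0\le k<n$ are well defined and integrable.*

*Then all outputs of (6) are integrable and, for every $i$,*
$$
n\lim_{k\to\infty}\mathbb E r_{i,k}=\sum_{j=1}^nw_j(x^*)h_j.
$$

## 5 Conclusion

On a connected network with a full-rank joint observation matrix, the estimator (1) is mean-square consistent for two reasons. The second moments of the residuals grow at most linearly, and the information matrices grow at least linearly in every direction. Both facts follow directly from the update equations. Under the conditions of Thm. 3, the resulting rate also justifies evaluating FD weights at estimated sensor positions, even though the weights are unbounded.

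## Appendix A: Proof of Lemma 1

We isolate one coefficient of an exponential sum with a Lagrange-type product, as is customary for Vandermonde matrices with clustered nodes (see Kunis and Nagel [11]).

Fix $i$. Both $\Phi$ and $R$ are translation invariant, so we may take $x_i=0$. Let $\varphi$ be the density of $\mathcal N(0,2\delta^2I_d)$, and let $\psi_u(\zeta):=e^{\iota u^T\zeta}$ with $\iota:=\sqrt{-1}$. In the complex space $L^2(\varphi)$,
$$
\langle\psi_u,\psi_{u'}\rangle=e^{-\delta^2\|u-u'\|^2}.\tag{7}
$$
Thus, for $c\in\mathbb R^n$, the function $P:=\sum_lc_l\psi_{x_l}$ satisfies $\|P\|_\varphi^2=c^T\Phi c$.

For $j\ne i$, put $u_j:=x_j/\|x_j\|^2$. The operator $1+\iota u_j^T\nabla$ multiplies $\psi_{x_l}$ by $1-u_j^Tx_l$, which equals $0$ for $l=j$ and $1$ for $l=i$. The product of these operators therefore maps $P$ to the constant $c_i$. Integrating against $\varphi$ and then by parts,
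$$
c_i=\int PQ\,\varphi\,d\zeta,\qquad Q:=\frac1\varphi\prod_{j\ne i}(1-\iota u_j^T\nabla)\,\varphi.
$$
The function $Q$ is a linear combination of the fixed polynomials $(\partial^\alpha\varphi)/\varphi$ with $|\alpha|<n$. The moduli of its coefficients sum to at most $\prod_{j\ne i}(1+\|u_j\|_1)$. By the Cauchy-Schwarz inequality,
$$
|c_i|\le C'\,(c^T\Phi c)^{1/2}\prod_{j\ne i}\bigl(1+\|x_j-x_i\|^{-1}\bigr),\tag{8}
$$
with $C'=C'(n,d,\delta)$. Since $i$ and $c$ were arbitrary, $\Phi\succ0$.

Now take a unit vector $v\in\mathbb R^d$ and let $c:=\Phi^{-1}Rv$, so that $c_i=v^Tw_i(x)$. Let $F(\zeta):=\iota\,(v^T\zeta)\,\psi_m(\zeta)$, which has norm $\sqrt2\,\delta$. Differentiating (7) at $u=m$ in the direction $v$ gives $\langle F,\psi_{x_l}\rangle=(Rv)_l$. Hence
$$
\|P\|_\varphi^2=c^TRv=\langle F,P\rangle\le\sqrt2\,\delta\,\|P\|_\varphi,
$$
so $(c^T\Phi c)^{1/2}\le\sqrt2\,\delta$. Substituting this in (8) and maximizing over $v$ proves the lemma. ∎

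## Appendix B: Proof of Thm. 3

Fix $i$ and let $k\ge n$. The positive constants $C_1,C_2,C_3$ below do not depend on $k$.

*Density of the position estimate.* The vector $\hat x^i(k)$ is an affine function of the noise, so it is Gaussian, with some mean $\bar x_k$ and covariance $\Sigma_k$. By Thm. 1,
$$
\|\bar x_k-x^*\|^2+\operatorname{tr}\Sigma_k\le C_1/k.
$$
By (3), $e_{i,k}$ is a constant plus the sum of the independent terms $[A^\ell]_{ij}H_j^TE_j^{-1}\epsilon_j(k-1-\ell)$ over all $j$ and $0\le\ell<k$. For each $j$, some $\ell<n$ has $[A^\ell]_{ij}\ge a^{n-1}$. Therefore $\operatorname{Cov}(e_{i,k})\succeq a^{2n-2}n\mu I$. Also, $\|\Omega_{i,k}\|=O(k)$ by (1). Since $\Sigma_k=\Omega_{i,k}^{-1}\operatorname{Cov}(e_{i,k})\,\Omega_{i,k}^{-1}$, we obtain
$$
\frac{1}{C_2k^2}I\preceq\Sigma_k\preceq\frac{C_1}{k}I.
$$
Using $\|x-\bar x_k\|^2\ge\frac12\|x-x^*\|^2-C_1/k$, the density $p_k$ of $\hat x^i(k)$ satisfies
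$$
p_k(x)\le C_3\,k^{d_\theta}e^{-\gamma k\|x-x^*\|^2},\qquad\gamma:=\frac1{4C_1}.\tag{9}
$$
Because a density exists, the estimated positions are almost surely distinct.

*Convergence of the inputs.* We claim that
$$
J:=\int_{\mathbb R^{d_\theta}}\|w_i(x)-w_i(x^*)\|\,e^{-\gamma\|x-x^*\|^2}dx<\infty.
$$
The differences $y_j:=x_j-x_i$, $j\ne i$, are linear coordinates on $\mathbb R^{d_\theta}$. In these coordinates the Gaussian factor is at most a constant times $\prod_{j\ne i}e^{-\gamma'\|y_j\|^2}$ for some $\gamma'>0$. By Lemma 1, $J$ is at most a constant times
$$
\Bigl(\int_{\mathbb R^d}\bigl(1+\|y\|^{-1}\bigr)e^{-\gamma'\|y\|^2}dy\Bigr)^{n-1},
$$
which is finite because $d\ge2$.

Choose $\rho>0$ so small that every configuration within distance $\rho$ of $x^*$ has distinct points. Then $w_i$ is continuous on this closed ball. Applying (9) outside the ball gives
$$
\mathbb E\|w_i(\hat x^i(k))-w_i(x^*)\|\le\max_{\|x-x^*\|\le\rho}\|w_i(x)-w_i(x^*)\|+C_3J\,k^{d_\theta}e^{-\gamma(k-1)\rho^2}.
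$$
The right side is finite. Letting $k\to\infty$ and then $\rho\to0$ shows that the left side tends to zero. By the independence of the signal readings, $\hat g_i(k)$ is integrable for $k\ge n$ and
$$
\mathbb E\hat g_i(k)=h_i\,\mathbb E w_i(\hat x^i(k))\to w_i(x^*)h_i.\tag{10}
$$

*Convergence of the outputs.* By condition 3 of the theorem, all inputs from time $k_0$ on are integrable, and hence so are the outputs. Take expectations in (6), fix one spatial coordinate, and expand in an orthonormal eigenbasis of $L$. Along an eigenvector with eigenvalue $\nu$, the components $\bar q_k$ and $\bar g_k$ of the mean state and the mean input satisfy
$$
\bar q_{k+1}=(1-\beta\nu)\bar q_k-\beta\nu\,\bar g_k,
$$
and $\bar g_k$ has a limit $\bar g$ by (10).

If $\nu>0$, then $|1-\beta\nu|<1$ and $\bar q_{k+1}+\bar g=(1-\beta\nu)(\bar q_k+\bar g)+o(1)$. It follows that $\bar q_k\to-\bar g$, so the output component $\bar q_k+\bar g_k$ tends to zero.

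Since the graph is connected, the kernel of $L$ is spanned by the all-ones vector. In that direction $\bar q_k$ stays zero by condition 2. Thus the mean output converges to the projection of the limiting mean input onto the all-ones vector, which means that $\mathbb E r_{i,k}\to\frac1n\sum_jw_j(x^*)h_j$ for every $i$. ∎
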